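\documentclass[draftcls, 11pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\GF}{\mathrm{GF}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Kr}{K_{\mathrm{R}}}
\newcommand{\Jr}{J_{\mathrm{R}}}
\newcommand{\qb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}

\begin{document}

\title{Short Proofs of the Gadouleau--Yan Bounds on Rank Metric Covering Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gadouleau and Yan determined the intersection of two balls in the rank metric, bounded the volume of a union of balls, and obtained one lower and two upper bounds on the minimum cardinality of a code with a given rank covering radius. We prove these results in full using elementary linear algebra and counting. The intersection formula follows from the rank--nullity theorem and the $q$-binomial theorem, without association schemes or characters. The geometry behind the recursive upper bound reduces to a remark on cosets and the pigeonhole principle. The covering property of their explicit code follows from one matrix identity. The last proof also suggests a closed-form bound, which improves six entries of their table for $q=2$.
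\end{abstract}

\begin{IEEEkeywords}
Rank metric codes, covering radius, intersection number, greedy algorithm.
\end{IEEEkeywords}

\section{Introduction}

Rank metric codes \cite{delsarte,gabidulin} are used in storage, cryptography, and network coding (see the survey \cite{bartz}). Their covering problem asks for the least cardinality $\Kr(q^m,n,\rho)$ of a code in $\GF(q^m)^n$ with rank covering radius $\rho$. Gadouleau and Yan studied this number in \cite{gy08} and sharpened their estimates in \cite{gy09}. Later works such as \cite{byrne,bonini,marino} deal mainly with the covering radius of a given code or with linear codes, and the search for tighter bounds at small parameters is listed as open in \cite{bartz}.

The main results of \cite{gy09} are three bounds on $\Kr(q^m,n,\rho)$: a lower bound from an integer program, an upper bound from a greedy recursion, and an upper bound from an explicit code. The first two are evaluated by means of a formula for the intersection of two spheres. We prove the formula and all three bounds for every prime power $q$ and all $0\le\rho\le n\le m$. The condition $n\le m$ is no restriction, by transposition. The existing proofs have three substantial parts, and we simplify each of them.

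First, the intersection formula is derived in \cite{gy09} from a general theorem on association schemes \cite{bannai} and from the eigenvalues of the scheme of bilinear forms, which are due to Delsarte \cite{delsarte}. Blackburn and Claridge \cite{blackburn} avoid association schemes by a direct count, which leads to a different expression. We obtain the original formula from the size of the kernel of an addition map (Lemma~\ref{lemma:J}). The device of summing such an identity over subspaces is taken from Ravagnani's proof of the MacWilliams identities \cite{ravagnani}.

Second, the recursive bound uses twice the fact that the intersection of two balls does not grow as their centers move apart. This is proved in \cite{gy08} by an injection defined in three cases, one of which requires an adapted basis. We keep the choice of centers made there, but no injection is needed: it suffices to observe that two cosets meet in a coset or not at all (Lemma~\ref{lemma:mono}). The bound on a union of balls then follows by deleting one ball at a time, with no ordering of the centers (Lemma~\ref{lemma:B}).

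Third, the covering radius of the explicit code is found in \cite{gy09} by choosing a maximal nonsingular minor, building one auxiliary matrix row by row, and modifying it into a second one to make up for a deficient rank. We write down a nearby codeword directly, by a formula that does not depend on the rank (Proposition~\ref{prop:code}).

The remaining steps, namely the count behind the integer program and the two ways of adding a codeword which define the recursion, follow \cite{gy09}. We include their proofs, so that no result of \cite{gy08} or \cite{gy09} is assumed. We end with a further upper bound (Proposition~\ref{prop:harmonic}), on which the other proofs do not depend.

\section{Preliminaries}

Throughout, $1\le n\le m$ and $0\le\rho\le n$. A basis of $\GF(q^m)$ over $\GF(q)$ identifies $\GF(q^m)^n$ with the space of $m\times n$ matrices over $\GF(q)$, in which the distance between ${\bf X}$ and ${\bf Y}$ is $\rk({\bf X}-{\bf Y})$. We write $N_r$ for the number of matrices of rank $r$, and $v=N_0+\dots+N_\rho$ for the volume of a ball of radius $\rho$. A codeword \emph{covers} the matrices within distance $\rho$ of it.

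It makes no difference whether $\Kr(q^m,n,\rho)$ is defined with covering radius exactly $\rho$ or at most $\rho$. Indeed, move the codewords to ${\bf 0}$ by one step of rank one at a time. The cardinality never grows, while the covering radius changes by at most one at each step and ends at $n$.

The Gaussian coefficient $\qb{n}{l}$ counts the $l$-dimensional subspaces of $\GF(q)^n$, and it vanishes unless $0\le l\le n$. The $q$-binomial theorem \cite{andrews} gives
\begin{equation}\label{eq:qbin}
\sum_{e=0}^{p}(-1)^e q^{\binom{e}{2}}\qb{p}{e}=\prod_{i=0}^{p-1}(1-q^i),
\end{equation}
which is $1$ for $p=0$ and $0$ for $p>0$.

We also recall the Gabidulin codes \cite{delsarte,gabidulin}. Fix $g_1,\dots,g_n\in\GF(q^m)$ linearly independent over $\GF(q)$, and let $G_d$ consist of the words $(f(g_1),\dots,f(g_n))$, where $f(x)=\sum_{i=0}^{n-d}f_ix^{q^i}$ and $f_i\in\GF(q^m)$. A nonzero $f$ is $\GF(q)$-linear and has at most $q^{n-d}$ roots, so its word has rank at least $d$. We thus have a chain of linear codes
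\[
\{{\bf 0}\}=G_{n+1}\subset G_n\subset\dots\subset G_1=\GF(q^m)^n,\qquad |G_d|=q^{m(n-d+1)}.
\]
Let $M(d,l)$ be the number of words of rank $l$ in $G_d$. All $(n,n-d+1,d)$ linear maximum rank distance codes over $\GF(q^m)$ have the same rank distribution \cite{delsarte,gabidulin}. This fact serves only to match $M(d,l)$ with the notation of \cite{gy09}.

\section{Intersections and Unions of Balls with Rank Radii}

For two centers at distance $w$, let $\Jr(u,s,w)$ be the number of matrices at distance exactly $u$ from the first and exactly $s$ from the second. Only $w$ matters, because translations and multiplications by invertible matrices are isometries, and matrices of equal rank are equivalent. The corresponding balls share $I(u,s,w)=\sum_{i\le u}\sum_{j\le s}\Jr(i,j,w)$ matrices. We put $I(\rho,w)=I(\rho,\rho,w)$, which is zero for $w>2\rho$. The $q$-Krawtchouk polynomials are
\[
K_j(i)=\sum_{l=0}^{j}c_{j,l}\,q^{ml}\qb{n-i}{l},\qquad\text{where}\quad c_{j,l}=(-1)^{j-l}q^{\binom{j-l}{2}}\qb{n-l}{n-j}.
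\]
Our first statement is \cite[Lemma 1]{gy09}.

\begin{lemma}\label{lemma:J}
For $0\le u,s,w\le n$,
\[
\Jr(u,s,w)=\frac{1}{q^{mn}N_w}\sum_{i=0}^{n}N_iK_u(i)K_s(i)K_w(i).
\]
\end{lemma}

\begin{IEEEproof}
For a subspace $U$ of $\GF(q)^n$, let $U^m$ be the space of matrices with all rows in $U$. Take subspaces $U_1,U_2,U_3$ with dimensions $l_1,l_2,l_3$ and sum $U$. Addition maps $U_1^m\times U_2^m\times U_3^m$ onto $U^m$, so its kernel has cardinality
\[
q^{m(l_1+l_2+l_3-\dim U)}=q^{m(l_1+l_2+l_3-n)}\,\bigl|(U_1^\perp\cap U_2^\perp\cap U_3^\perp)^m\bigr|.
\]
Sum over all triples of subspaces with these dimensions. A row space of dimension $r$ is contained in $\qb{n-r}{n-l}$ subspaces of dimension $l$, and it is orthogonal to $\qb{n-r}{l}$ subspaces of dimension $l$. Hence
\begin{equation}\label{eq:triples}
\sum_{{\bf X}_1+{\bf X}_2+{\bf X}_3={\bf 0}}\ \prod_{p=1}^{3}\qb{n-\rk({\bf X}_p)}{n-l_p}
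=q^{-mn}\sum_{i=0}^{n}N_i\prod_{p=1}^{3}q^{ml_p}\qb{n-i}{l_p}.
\end{equation}
For $r\le l\le j$ we have $\qb{n-r}{n-l}\qb{n-l}{n-j}=\qb{n-r}{n-j}\qb{j-r}{j-l}$. By (\ref{eq:qbin}), the sum $\sum_{l=0}^{j}c_{j,l}\qb{n-r}{n-l}$ is therefore $1$ if $r=j$ and $0$ otherwise.

Now multiply (\ref{eq:triples}) by $c_{u,l_1}c_{s,l_2}c_{w,l_3}$ and sum over $l_1\le u$, $l_2\le s$, $l_3\le w$. The left side becomes the number of triples with sum zero and ranks $u,s,w$, which is $N_w\Jr(u,s,w)$. The right side becomes $q^{-mn}\sum_iN_iK_u(i)K_s(i)K_w(i)$.
\end{IEEEproof}

Next comes the monotonicity property of \cite{gy08}.

\begin{lemma}\label{lemma:mono}
For $0\le w<n$, we have $I(u,s,w+1)\le I(u,s,w)$.
\end{lemma}

\begin{IEEEproof}
Take the centers ${\bf 0}$ and $({\bf Z}\,|\,{\bf z})$, where ${\bf Z}$ has $n-1$ columns and rank $w$. Their distance is $w$ if ${\bf z}={\bf 0}$, and $w+1$ if ${\bf z}$ is outside the column space of ${\bf Z}$. For a fixed $m\times(n-1)$ matrix ${\bf X}$, each of the sets
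\[
P=\{{\bf x}:\rk({\bf X}\,|\,{\bf x})\le u\},\qquad Q=\{{\bf x}:\rk({\bf X}-{\bf Z}\,|\,{\bf x})\le s\}
\]
is empty or a subspace (a column space or all of $\GF(q)^m$). The matrix $({\bf X}\,|\,{\bf x})$ lies in both balls exactly when ${\bf x}\in P\cap({\bf z}+Q)$. This set is empty or a coset of $P\cap Q$, so it is largest for ${\bf z}={\bf 0}$. Summing over ${\bf X}$ proves the claim.
\end{IEEEproof}

For $1\le k<q^{mn}$ and $1\le K\le q^{mn}$, define
\[
d_k=n-\lfloor\log_{q^m}k\rfloor,\qquad B(K)=v+\sum_{k=1}^{K-1}\bigl[v-I(\rho,d_k)\bigr].
\]
The function $B$ is non-decreasing. Collecting the terms with equal $d_k$ gives the expression in \cite[Lemma 2]{gy09}.

\begin{lemma}\label{lemma:B}
A set of $K$ matrices covers at most $B(K)$ matrices.
\end{lemma}

\begin{IEEEproof}
This is clear for $K=1$. Among $k+1>q^{m(n-d_k)}$ matrices, two agree in their first $n-d_k$ columns, and so are at distance at most $d_k$. By Lemma~\ref{lemma:mono}, deleting one of these two uncovers at most $v-I(\rho,d_k)$ matrices. The claim follows by induction.
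\end{IEEEproof}

\section{Bounds on the Cardinality of Covering Codes}

We begin with the lower bound \cite[Proposition 1]{gy09}. Its coefficients are given by Lemma~\ref{lemma:J}, and the rest of the argument is unchanged.

\begin{proposition}\label{prop:lower}
For $0\le\delta\le\rho$, let $T_\delta$ be the least value of $A_0+\dots+A_n$ over the integers satisfying $A_i=0$ for $i<\delta$, $A_\delta\ge1$, $0\le A_i\le N_i$ for $i>\delta$, and
\begin{equation}\label{eq:ilp}
\sum_{i=0}^{n}A_i\sum_{s=0}^{\rho}\Jr(r,s,i)\ge N_r\qquad(0\le r\le n).
\end{equation}
Then $\Kr(q^m,n,\rho)\ge T_\delta$ for every such $\delta$.
\end{proposition}

\begin{IEEEproof}
Take a code with covering radius $\rho$. A shortest path of rank-one steps from the code to a farthest matrix contains a matrix ${\bf X}$ at distance $\delta$ from the code. Let $A_i$ count the codewords at distance $i$ from ${\bf X}$. Each of them covers $\sum_{s\le\rho}\Jr(r,s,i)$ of the $N_r$ matrices at distance $r$ from ${\bf X}$, which gives (\ref{eq:ilp}). The other constraints hold by definition.
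\end{IEEEproof}

We turn to the recursive bound \cite[Proposition 2]{gy09}, which refines a greedy bound of Clark and Dunning \cite{clark}. For $1\le k<q^{mn}$, the code $G_{d_k}$ has at least $k$ nonzero words. Choose $k$ of them with ranks as small as possible, and let $\mu_l$ be the number of chosen words of rank $l$. Explicitly, $\mu_l=\min\{M(d_k,l),\,k-\sum_{j=d_k}^{l-1}\mu_j\}$ for $d_k\le l\le n$. With $a=\min\{n,2\rho\}$, put
\[
L_k=\sum_{l=d_k}^{n}\mu_lI(\rho,l)=\sum_{l=d_k}^{a}\mu_lI(\rho,l).
\]

\begin{proposition}\label{prop:greedy}
Start from $k_0=q^{m(n-a)}$ and $h_{k_0}=u_{k_0}=q^{mn}-k_0v$. As long as $u_k>0$, set $D_k=\min\{q^{mn}-k,B(u_k)\}$ and
\[
h_{k+1}=h_k-v+L_k,\qquad
u_{k+1}=\min\left\{h_{k+1},\ u_k-\left\lceil\frac{u_kv}{D_k}\right\rceil\right\}.
\]
Then $\Kr(q^m,n,\rho)\le k^*$, where $k^*$ is the first index with $u_{k^*}\le0$.
\end{proposition}

Each step lowers $u_k$ by at least one, so $u_k\le q^{mn}-k$ throughout. Hence the recursion is well defined and $k^*\le q^{mn}$.

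\begin{IEEEproof}
Let $t_k$ be the least number of matrices left uncovered by a code with $k$ words. We first show that $t_k\le h_k$. List all matrices as ${\bf C}_0,{\bf C}_1,\dots$ so that every $G_d$ is an initial segment. The first $k_0$ of them form $G_{a+1}$, whose balls are disjoint and leave $h_{k_0}$ matrices uncovered. For $k\ge k_0$, the differences ${\bf C}_k-{\bf C}_j$ with $j<k$ are $k$ distinct nonzero words of $G_{d_k}$. By Lemma~\ref{lemma:mono}, the ball around ${\bf C}_k$ meets the earlier balls in at most
\[
\sum_{j<k}I\bigl(\rho,\rk({\bf C}_k-{\bf C}_j)\bigr)\le L_k
\]
matrices. It thus covers at least $v-L_k=h_k-h_{k+1}$ new ones, as required.

Suppose now that $t_k>0$ for all $k\le k^*$. We show by induction that $t_k\le u_k$ for $k_0\le k\le k^*$, which is absurd for $k=k^*$. The case $k=k_0$ has just been proved. For $k<k^*$, let $R$ be the set of $t_k$ matrices left uncovered by a best code with $k$ words, and let $S$ be the union of the balls centered in $R$. Since $S$ contains a ball but no codeword, Lemma~\ref{lemma:B} gives $v\le|S|\le D_k$. There are $t_kv$ pairs in $R\times S$ at distance at most $\rho$, so some member of $S$ covers at least $t_kv/D_k$ members of $R$. Adding it to the code yields
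\[
t_{k+1}\le t_k\left(1-\frac{v}{D_k}\right)\le u_k\left(1-\frac{v}{D_k}\right).
\]
As $t_{k+1}$ is an integer and $t_{k+1}\le h_{k+1}$, we obtain $t_{k+1}\le u_{k+1}$.
\end{IEEEproof}

The explicit code of \cite[Proposition 3]{gy09} requires none of the preceding results. We write ${\bf X}_J$ for the submatrix of ${\bf X}$ formed by the columns indexed by $J$.

\begin{proposition}\label{prop:code}
Let $C$ be the set of $m\times n$ matrices whose first $\rho$ rows are zero and which have at least $\rho$ zero columns. The covering radius of $C$ equals $\rho$, and therefore
\[
\Kr(q^m,n,\rho)\le|C|=\sum_{i=0}^{n-\rho}\binom{n}{i}(q^{m-\rho}-1)^i.
\]
\end{proposition}

\begin{IEEEproof}
Let ${\bf V}$ be any $m\times n$ matrix, and let ${\bf A}$ consist of its first $\rho$ rows. Some set $J$ of $\rho$ columns spans the column space of ${\bf A}$. Express every column of ${\bf A}$ in terms of these, letting each column in $J$ represent itself. This gives ${\bf A}={\bf A}_J{\bf P}$, where ${\bf P}$ is $\rho\times n$ and ${\bf P}_J$ is the identity. The matrix
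\begin{equation}\label{eq:word}
{\bf V}-{\bf V}_J{\bf P}
\end{equation}
vanishes in its first $\rho$ rows and in the columns $J$, so it lies in $C$. Its distance from ${\bf V}$ is $\rk({\bf V}_J{\bf P})\le\rho$.

If ${\bf A}$ has rank $\rho$, no codeword is at distance less than $\rho$, since subtracting a codeword does not change ${\bf A}$. Counting codewords by their number $i$ of nonzero columns gives $|C|$.
\end{IEEEproof}

When ${\bf A}_J$ is invertible, (\ref{eq:word}) is the classical Schur complement, padded with zeros. The columns in $J$ only have to span, and need not be independent, which is why a deficient rank causes no extra work.

The codeword (\ref{eq:word}) agrees with ${\bf V}$ on $\ker{\bf P}$, an $(n-\rho)$-dimensional subspace of $\ker{\bf A}$. Any codeword that agrees with ${\bf V}$ on such a subspace would serve equally well. We may therefore choose the last $m-\rho$ rows of the codewords by the greedy covering method of Johnson, Stein, and Lov\'asz \cite{johnson,stein,lovasz}, which is applied in \cite{gy07} to the balls themselves.

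\begin{proposition}\label{prop:harmonic}
With $H(g)=1+\frac12+\dots+\frac1g$, we have
\[
\Kr(q^m,n,\rho)\le q^{(m-\rho)(n-\rho)}\,H\!\left(\qb{n}{\rho}\right).
\]
\end{proposition}

\begin{IEEEproof}
Put $b=q^{(m-\rho)(n-\rho)}$ and $g=\qb{n}{\rho}$. There are $bg$ pairs $(U,f)$ in which $U\subseteq\GF(q)^n$ is a subspace of dimension $n-\rho$ and $f:U\to\GF(q)^{m-\rho}$ is linear. An $(m-\rho)\times n$ matrix \emph{matches} such a pair if it agrees with $f$ on $U$. Each pair is matched by a fraction $1/b$ of these matrices. So while $t>0$ pairs are unmatched, we can select a matrix matching at least $\lceil t/b\rceil$ of them, which lowers $\sum_{j=1}^{t}1/\lceil j/b\rceil$ by at least one. This sum is initially $bH(g)$, so at most $bH(g)$ selections match all pairs.

Form a code by placing $\rho$ zero rows above each selected matrix. Given ${\bf V}$, choose $U$ of dimension $n-\rho$ inside the kernel of its first $\rho$ rows, and let $f$ be the restriction of its other rows to $U$. A codeword matching $(U,f)$ agrees with ${\bf V}$ on $U$, and hence is within distance $\rho$ of ${\bf V}$.
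\end{IEEEproof}

Proposition~\ref{prop:harmonic} is not always better than Propositions~\ref{prop:greedy} and~\ref{prop:code}. Table~\ref{table:bounds} lists six parameter sets for which it improves on \cite[Table I]{gy09}.

\begin{table}[!htp]
\begin{center}
\begin{tabular}{|ccc|c|cc|}
\hline
$m$ & $n$ & $\rho$ & $\qb{n}{\rho}$ & Bound in \cite{gy09} & Proposition~\ref{prop:harmonic}\\
\hline
6 & 6 & 3 & 1395 & 4092 & {\bf 4002}\\
6 & 6 & 4 & 651 & 154 & {\bf 112}\\
\hline
7 & 6 & 3 & 1395 & 32768 & {\bf 32023}\\
7 & 6 & 4 & 651 & 708 & {\bf 451}\\
7 & 7 & 4 & 11811 & 5686 & {\bf 5096}\\
7 & 7 & 5 & 2667 & 211 & {\bf 135}\\
\hline
\end{tabular}
\caption{Upper bounds on $\Kr(2^m,n,\rho)$.}\label{table:bounds}
\end{center}
\end{table}

\end{document}
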